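# Testing Treatment Rules when Peers Are Anonymous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spillover experiments are commonly analyzed under exchangeability: an outcome depends on how many peers are treated and not on which ones. I ask whether this treatment rule, or its relaxation to $K$ unobserved strata of peers, can be refuted when each group is recorded only as an unordered list of treatments and outcomes. The equalities normally used to test the rule hold automatically in such data. I show that exchangeability is nevertheless refutable in groups of three or more, allowing arbitrary dependence within groups. For large groups with asymptotically normal outcome counts, a matrix inequality characterizes compatibility with $K$ strata. I then find the limits of what anonymous data can show. With $G$ groups of size $N$, $L$ outcome values and simple random assignment, the largest refutable number of strata is of order $\min\{N,\log(NG)\}$. For one group in which no outcome value is rare, there is a sharp threshold at $(L-1)\log_L N$ strata. The threshold is halved in designs with few saturations.

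## 1 Introduction

The analysis of a spillover experiment starts from a treatment rule, which says what features of the peers' assignments matter for a unit's outcome. The most common choice is the number of treated peers. This restriction is called exchangeability by Vazquez-Bare (2017), stratified interference by Hudgens and Halloran (2008) and anonymous interaction by Manski (2013). Variance estimators and randomization tests for two-stage experiments rely on it (Basse and Feller, 2018; Liu, Shaikh and Zhong, 2026).

Vazquez-Bare (2017) suggests exchangeability for settings where peers cannot be given identities. He also tests it, but does so by giving siblings identities based on age and gender. This leaves open whether the rule has any empirical content in the setting that motivates it. More generally, if there are several kinds of peers and the relevant trait was never recorded, can the data reveal this, and how many kinds can they reveal? This paper answers these questions in three steps.

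First, anonymous data can refute exchangeability. By Theorem 1, in a design that uses every saturation, a rule with $K$ latent strata has testable implications in groups of size $N$ if and only if $K<N/2$. Theorem 2 gives explicit inequalities for $K=1$. The reason is that, under exchangeability, the treated units are a random sample from a list of outcomes that was fixed before they were chosen. Outcomes must therefore vary across groups by a minimum amount. A large market with a fixed number of jobs varies less than this.

Second, Theorem 3 gives the complete testable implications, for every fixed $K$, in large groups whose outcome counts are asymptotically normal. They amount to one matrix inequality. With $L$ outcome values, such data can refute up to $2L-2$ strata and no more.

Third, and this is the main result, I determine how many strata can be refuted when normality is dropped. Under simple random assignment the answer is of order $\min\{N,\log(NG)\}$ with $G$ groups (Corollary 2). For a single group, Theorem 4 gives the exact constant and shows how it depends on the design. With a binary outcome the threshold is $\log_2N$ under simple random assignment and $\frac12\log_2N$ under complete randomization. Under the fixed-margins design of Vazquez-Bare (2017) there is no sharp threshold, and refutability declines linearly in $K$.

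The closest literature tests the specification of interference (Aronow, 2012; Athey, Eckles and Imbens, 2018; Hoshino and Yanagi, 2023; Choi, 2024; Park, 2026; Tiwari and Basu, 2026). To test exchangeability, these methods need a network or an ordering that distinguishes one peer from another. Gao, Harshaw, Sävje and Wang (2026) prove that no specification test has power against all well-separated alternatives. I describe which alternatives can be detected, using less information than existing tests require.

Another strand learns about interactions from within-group covariances (Graham, 2008; Fu, Samii and Wang, 2026). It reads excess variance as evidence of interaction, which requires restricting group shocks. I leave group shocks unrestricted, so the evidence has to come from too little variance.

The arguments borrow from several sources. Theorem 2 builds on the extendibility of finite exchangeable sequences (Diaconis, 1977) and on a variance bound of Robins (1988). Its logic is that of Bell inequalities, which Robins, VanderWeele and Gill (2015) connect to interference and Tura et al. (2014) develop for permutation-invariant data. The constant in Theorem 4 comes from random number partitioning. Borgs, Chayes and Pittel (2001) proved the threshold for two parts, and Bauke, Mertens and Engel (2003) predicted it for more. Bovier and Kurkova (2007) treat a continuous version. For three or more parts, Pittel (2022) shows that exact partitions exist with probability bounded away from zero, at a larger constant. Lemma 2 uses the same second-moment method and reaches the predicted constant for the distribution of integers needed here.

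Section 2 introduces the framework, Section 3 derives the testable implications, Section 4 studies their limits and Section 5 discusses the results. All proofs are in the appendices.

## 2 Setup

Consider a job placement program randomized within many local labor markets. For each market, the researcher sees how many treated and untreated workers found a job. Workers may compete mainly with others in their own occupation, but occupations are not recorded. The question is whether the resulting two-by-two tables can show that it matters who is treated.

### 2.1 Notation and hypotheses of interest

There are $G$ groups of $N$ units each, and I omit the group index. The assignment is $\mathbf D\in\{0,1\}^N$, with $T=\sum_iD_i$ and $q_t=\mathbb P[T=t]$. Unit $i$ has random potential outcomes $Y_i(\mathbf d)\in\mathcal Y\subseteq\mathbb R$. Write $[K]=\{1,\dots,K\}$.

**Assumption 1 (Sampling and assignment).** Groups are independent and identically distributed. The potential outcomes are jointly independent of $\mathbf D$. Given $T=t$, all sets of $t$ treated units are equally likely.

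This assumption is maintained throughout. It allows any dependence among the potential outcomes in a group, and it covers both designs in Vazquez-Bare (2017):

- Under *simple random assignment* (SR), the $D_i$ are independent Bernoulli variables with a fixed probability $p\in(0,1)$.
- Under *two-stage randomization with fixed margins* (2SR-FM), $q_t\propto1/\min\{t,N-t\}$ for $0<t<N$, and $q_0=q_N=q_1/N$. This is his formula for odd $N$, and I use it for all $N$.

I call the treated and the untreated units the two *arms*. The researcher observes only the *table* $X=(X^1,X^0)$, where $X^d$ is the unordered list of outcomes in arm $d$. When $\mathcal Y=[L]$, $X^d$ is a vector of counts. Let $\mathcal P$ be the set of all distributions of tables in which $T$ has distribution $q$.

**Definition 1 (Latent strata).** The treatment rule has *$K$ strata* if there are labels $Z_i\in[K]$, independent of $\mathbf D$ jointly with the potential outcomes, and random functions $y_i$ such that
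$$Y_i(\mathbf d)=y_i(d_i,\mathbf c(\mathbf d)),\qquad c_k(\mathbf d)=\sum_{j:Z_j=k}d_j,\quad k\in[K].$$
The set of distributions of $X$ generated by such rules is $\mathcal P_K$.

The case $K=1$ is exchangeability. Larger $K$ gives the stratified exchangeability of Vazquez-Bare (2017, Example 3), with strata that are unobserved and may differ across groups. Strata may be empty, so $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$. Their sizes are denoted by $n_k$.

Observing $X$ is equivalent to observing the units under random labels. With such labels, the distribution of $Y_i$ given $\mathbf D$ depends only on $(D_i,T)$, whatever the true rule is. The equalities in Remark 1 of Vazquez-Bare (2017) therefore cannot reject exchangeability.

**Example 1 (A cycle).** Three siblings have $Y_1=D_2$, $Y_2=D_3$ and $Y_3=D_1$. $\square$

**Example 2 (Rationed jobs).** A fixed number of jobs go to the workers with the largest values of $\varepsilon_i+\beta D_i$, where the $\varepsilon_i$ are independent standard normal variables and $\beta\ne0$. $\square$

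**Example 3 (A leader).** Every unit has $Y_i=D_1$. $\square$

None of these rules is exchangeable. The first two turn out to be detectable. The third is not, because a common group shock produces the same tables.

To measure detectability, let $\Delta_K(P)=\inf_{Q\in\mathcal P_K}\|P-Q\|_{\rm TV}$.

**Lemma 1 (Distance and power).** Let $\mathcal Y$ be finite, and consider testing $\mathcal P_K$ against $P$.

(a) With one group, the largest attainable difference between power and size is $\Delta_K(P)$.

(b) With $G$ groups, power exceeds size by at most $G\Delta_K(P)$, and some test has both error probabilities at most $\exp\{-G\Delta_K(P)^2/2\}$.

## 3 Testable implications

The first result says when the hypothesis of $K$ strata restricts the data at all.

**Theorem 1 (Refutability).** If $K\ge N/2$, then $\mathcal P_K=\mathcal P$. If $K<N/2$, $|\mathcal Y|\ge2$ and $q_2>0$, then $\mathcal P_K\ne\mathcal P$.

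Thus, under SR and 2SR-FM, exchangeability is refutable exactly when $N\ge3$. The theorem also shows that every $P\in\mathcal P$ is generated by some treatment rule.

### 3.1 Exchangeability

Fix $t$ with $q_t>0$ and condition on $T=t$. Let $\rho_1$ be the correlation between the outcomes of two distinct, randomly chosen treated members of a group. Define $\rho_0$ in the same way for two untreated members, and $\rho_{10}$ for one of each. Let $\hat\tau$ be the within-group difference in means between treated and untreated units.

**Theorem 2 (Inequalities under exchangeability).**

(a) Let $N=3$ and $\mathcal Y=\{0,1\}$. Then $P\in\mathcal P_1$ if and only if, for each $t\in\{1,2\}$ with $q_t>0$,
$$\mathbb P[\text{the two units in the same arm have different outcomes}\mid T=t]\le 2/3.$$

(b) Let $2\le t\le N-2$, with finite positive outcome variances in both arms. If $P\in\mathcal P_1$, then $\rho_0,\rho_1\ge-1/(N-1)$ and
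$$N|\rho_{10}|\le\sqrt{(1+(N-1)\rho_1)(1+(N-1)\rho_0)}+\sqrt{(1-\rho_1)(1-\rho_0)}.\tag{1}$$
Conversely, any means, variances and correlations that satisfy these inequalities are generated by an exchangeable rule with normal outcomes.

(c) Let $0<t<N$ and $\mathcal Y=\{0,1\}$. If $P\in\mathcal P_1$, then
$$\mathbb V\Big[\sum_iY_i\,\Big|\,T=t\Big]\ge\frac{t(N-t)}{N-1}\Big(\big|\mathbb E[\hat\tau\mid T=t]\big|-\mathbb E[\hat\tau^2\mid T=t]\Big).\tag{2}$$

Part (a) can be checked with an exact binomial test. In Example 1 the probability equals one.

Part (c) says that exchangeability cannot combine a direct effect with full displacement. In Example 2 the left side of (2) is zero. If $N$ grows while the shares of treated workers and of jobs converge to interior limits, then $\hat\tau$ converges in probability to some $\tau$ with $0<|\tau|<1$. The right side of (2) is then of order $N$.

### 3.2 Large groups

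Let $\mathcal Y=[L]$ with $L\ge2$ fixed. Suppose each group has exactly $t_N$ treated units, with $t_N/N\to p\in(0,1)$. In this subsection, identify $X$ with the first $L-1$ counts in each arm, and suppose that under $P_N$
$$\frac{X-\mu_N}{\sqrt N}\Rightarrow\mathcal N(0,\Omega),\qquad\frac{\mu_N}{N}\to\bar\pi=(p\pi_1,(1-p)\pi_0).\tag{3}$$
Here $\pi_1$ and $\pi_0$ are strictly positive distributions on $[L]$, also identified with their first $L-1$ coordinates. Say that (3) holds *locally* if $\Omega$ is nonsingular and the convergence is in total variation once an independent uniform vector on the unit cube is added to $X$.

Let $e(y)$ be the vector of indicators of $y=1,\dots,L-1$. For a distribution $\gamma$ of $(Z,Y(1),Y(0))$ on $[K]\times[L]^2$, define
$$\Sigma_\gamma=p(1-p)\,\mathbb E_\gamma\big[\mathbb V_\gamma[\xi\mid Z]\big],\qquad\xi=\big(e(Y(1)),-e(Y(0))\big).$$
The relevant condition, in the positive semidefinite order, is
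$$\Sigma_\gamma\preceq\Omega\quad\text{for some }\gamma\text{ under which }Y(1)\sim\pi_1\text{ and }Y(0)\sim\pi_0.\tag{4}$$

**Theorem 3 (Sharp implications in large groups).** Fix $K$ and suppose that (3) holds.

(a) If (4) fails, then $\liminf\Delta_K(P_N)>0$.

(b) If (4) holds and (3) holds locally, then $\Delta_K(P_N)\to0$.

(c) Condition (4) always holds when $K\ge2L-1$. If $K\le2L-2$ and $\pi_1(A)\ne\pi_0(B)$ for all nonempty proper subsets $A,B$ of $[L]$, it fails for every sufficiently small $\Omega$.

By Lemma 1, a bounded number of groups refutes the rule in case (a), and no bounded number does in case (b). The smallest $K$ that satisfies (4) is therefore a sharp asymptotic lower bound on the number of kinds of peers. For $K=1$, $\Sigma_\gamma$ is affine in $\gamma$ given the marginals, so (4) is a semidefinite feasibility problem.

## 4 How many strata can be refuted?

Theorem 1 says that up to about $N/2$ strata can be refuted with unlimited data. Theorem 3 says that normal tables refute at most $2L-2$. This section finds what a finite sample can refute when the tables need not be normal. Throughout, $\mathcal Y=[L]$ with $L\ge2$ fixed.

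### 4.1 A single large group

Fix $\eta\in(0,1/L)$, and write $N_1=t$ and $N_0=N-t$ for the arm sizes. Call a table *interior* if each outcome value appears at least $\lfloor\eta N_d\rfloor$ times in each arm $d$. Define
$$\bar\Delta_K=\sup\{\Delta_K(P):P\in\mathcal P\text{ is supported on interior tables}\}.$$
This is the strongest evidence against $K$ strata that one such table can carry. Let $W=\min\{T,N-T\}$.

**Theorem 4 (Thresholds).** Let $N\to\infty$ and
$$\frac{K}{(L-1)\log_LN}\to\kappa\in(0,\infty).$$

(a) *Few saturations.* Suppose $T$ takes $o(\log N)$ values and $W\ge\eta N$. Then $\bar\Delta_K\to1$ if $\kappa<1/2$, and $\bar\Delta_K\to0$ if $\kappa>1/2$.

(b) *Many saturations.* Suppose $q_T\log N\to_{\mathbb P}0$ and $\log(1+W)/\log N\Rightarrow U$, where $\mathbb P[U=0]=\mathbb P[U=\kappa]=0$. Then
$$\bar\Delta_K\to\mathbb P[U>\kappa].$$

**Corollary 1 (SR and 2SR-FM).** Under SR, $\bar\Delta_K\to1$ if $\kappa<1$ and $\bar\Delta_K\to0$ if $\kappa>1$. Under 2SR-FM, $\bar\Delta_K\to\max\{1-\kappa,0\}$.

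To see where the constants come from, consider a rule that must produce a prescribed table. It cannot respond to who is treated within a stratum, so it must give nearly all members of a stratum the same outcome. This leaves $L^K$ choices for each arm.

With few saturations, the stratum sizes can be fitted to the prescribed tables. The choices then need only cover the sampling noise, which spans about $N^{(L-1)/2}$ count vectors. With many saturations, the same strata must serve every $t$, so the choices must cover about $W^{L-1}$ count vectors. Most of the proof consists in showing that these counting bounds are attained.

### 4.2 Many groups

Above the threshold the distance is small but need not be zero, so additional groups can help.

**Theorem 5 (Exponential decay).** Consider SR and let $\underline p=\min\{p,1-p\}$.

(a) Suppose that under $P$ the number of treated units with outcome 1 is odd whenever $T\ge1$. Then $\Delta_K(P)\ge\underline p^{3K}$ for every $K<N/2$.

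(b) There are constants $\underline c,\bar c>0$, depending only on $p$ and $L$, such that $\Delta_K(P)\le e^{-\underline cK}$ for all $P\in\mathcal P$ and all $K\ge\bar c\log N$.

Let $K^*(N,G)$ be the largest $K$ for which some test of $\mathcal P_K$, based on $G$ groups, has level $0.05$ and power at least $0.95$ against some $P\in\mathcal P$.

**Corollary 2 (Refutable number of strata).** Under SR, for all sufficiently large $N$ and all $G\ge1$,
$$K^*(N,G)\asymp\min\{N,\log(NG)\},$$
with constants that depend only on $p$ and $L$.

## 5 Discussion

Exchangeability is a substantive assumption even when peers have no identities. Theorem 2 checks it with data that every saturation experiment collects. The check is most relevant when a scarce good is allocated within groups, as in studies of displacement (Crépon et al., 2013).

A rejection has a specific meaning. Cell means still estimate averages of potential outcomes, by Lemma 1 of Vazquez-Bare (2017). What fails is the unit-level restriction used by design-based variance formulas and randomization tests. A failure to reject says little, because group shocks add variance that can hide a violation, and some violations look exactly like group shocks.

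The results in Section 4 describe the most that anonymous data can do. The distributions that attain them are stylized, and the corresponding tests are tailored to those distributions. The upper bounds show that detailed knowledge of the treatment rule requires recording who the peers are. I have considered only strata that are common to all members of a group. Unobserved reference groups that vary by unit remain an open case.

## Appendix A. Technical Lemmas

I use three standard facts.

- A binomial or hypergeometric count based on $r$ draws exceeds its mean by $u$ or more with probability at most $e^{-2u^2/r}$. The same bound holds for the lower tail (Hoeffding, 1963).
- A hypergeometric count is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). If such a sum has variance $v$, its characteristic function is bounded in modulus by $e^{-2v\sin^2(u/2)}$. By Fourier inversion, each of its point probabilities is at most $v^{-1/2}$.
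- The category counts of a simple random sample are jointly asymptotically normal when the population shares converge and the sampling fraction has a limit in $(0,1)$ (Hájek, 1960).

A *coloring* is a map $\sigma$ from the strata to $[L]$. Given a count $a_k$ for each stratum, let $S(\sigma)$ be the vector with entries $S_\ell(\sigma)=\sum_{k:\sigma(k)=\ell}a_k$. The next two lemmas are proved in Appendix C.

**Lemma 2 (Random partitions).** Let $m\to\infty$ along multiples of $L$, and let $s^*=\lfloor L^{m/(L-1)}m^{-2L}\rfloor$. Let $(a_1,\dots,a_m)$ be uniform on the nonnegative integer vectors with sum $s\ge m$. Let $v\in\mathbb Z^L$ have sum $s$, with $v_\ell-s/L=o(s/\sqrt m)$ for each $\ell$. With probability tending to one:

(i) if $s\le s^*$, some coloring has $S(\sigma)=v$;

(ii) if $s>s^*$, some coloring has $\|S(\sigma)-v\|_\infty\le5ms/s^*$.

**Lemma 3 (Hitting a given table).** Let $K=O(\log N)$ and $R=\log^3N$. Fix $t$, let $d$ be a smaller arm, and let $a_k$ be its count in stratum $k$. For stratum sizes $\mathbf n$ and a count vector $x$, define
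$$F_{\mathbf n}(t,x)=\mathbb P\Big[\min_\sigma\|S(\sigma)-x\|_\infty\le R\,\Big|\,T=t\Big].$$
For any nonrandom rule with $K$ strata of sizes $\mathbf n$,
$$\mathbb P[X^d=x\mid T=t]\le F_{\mathbf n}(t,x)+o(1),$$
uniformly in the rule, $t$ and $x$.

## Appendix B. Proofs of Main Results

Let $\mathbf C=\mathbf c(\mathbf D)$, and let $\mathcal F$ be generated by the labels, the potential outcomes and $\mathbf C$. Write $y_i(d)=y_i(d,\mathbf C)$, using a fixed value for combinations that cannot occur. Given $\mathcal F$, the $y_i(d)$ are constants, and the treated units form independent simple random samples of sizes $C_k$ from the strata.

Several constructions use *targets*. For each $t$, draw a table $x(t)$ from $P(\cdot\mid T=t)$, independently of $\mathbf D$. The strata and the potential outcomes may depend on all the targets. If the resulting rule gives $X=x(T)$ with probability at least $1-\delta$, then $\Delta_K(P)\le\delta$.

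The two arms can be handled separately, because $y_i(1,\mathbf c)$ and $y_i(0,\mathbf c)$ are unrelated. In particular, a rule may choose a coloring $\sigma$ for each $(d,\mathbf c)$ and set $y_i(d,\mathbf c)=\sigma(Z_i)$.

**Proof of Lemma 1.** The set $\mathcal P_K$ is the convex hull of the finitely many distributions generated by nonrandom rules. By the minimax theorem,
$$\max_{0\le\varphi\le1}\ \min_{Q\in\mathcal P_K}(\mathbb E_P\varphi-\mathbb E_Q\varphi)=\Delta_K(P),$$
which is (a). The first claim in (b) follows from $\|P^G-Q^G\|_{\rm TV}\le G\|P-Q\|_{\rm TV}$. For the second, reject when the sample average of the maximizing $\varphi$ exceeds $\mathbb E_P\varphi-\Delta_K(P)/2$, and apply Hoeffding's inequality for bounded variables. $\square$

**Proof of Theorem 1.** If $K\ge N/2$, use strata of size at most two. Given $\mathbf c$ with sum $t$, deal $c_k$ entries of $x^1(t)$ and $n_k-c_k$ entries of $x^0(t)$ to stratum $k$. If all members of the stratum are in one arm, give them these entries in the order of their indices. Otherwise the stratum has one entry from each arm. Give both members the treated entry as $y_i(1,\mathbf c)$ and the untreated entry as $y_i(0,\mathbf c)$. Then $X=x(T)$ always.

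If $K<N/2$, some stratum has at least three members. Fix $y\in\mathcal Y$, and let $\mathbf c$ place two treated units in that stratum and none elsewhere. Two of its members agree on whether $y_i(1,\mathbf c)=y$, and with positive probability they are exactly the treated units. So $\mathcal P_K$ excludes every distribution under which, given $T=2$, exactly one treated unit always has outcome $y$. $\square$

**Proof of Theorem 2.** When $K=1$, potential outcomes at different values of $T$ are unrelated, so each $t$ can be treated separately. After a random relabeling, the pairs $(y_i(1),y_i(0))$ form an exchangeable sequence that is independent of $\mathbf D$ given $T=t$.

(a) There are no restrictions at $t=0$ or $t=3$, and $t=2$ is symmetric to $t=1$. Among three binary values, at most two of the three pairs disagree. This gives necessity.

For sufficiency at $t=1$, let $b_j$ be the probability that $j$ of the two untreated units have outcome one. Suppose the vector $(y_i(0))_i$ has $j$ ones with probability $\omega_j$, in random positions. Matching the data requires
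$$b_0=\omega_0+\omega_1/3,\qquad b_1=2(\omega_1+\omega_2)/3,\qquad b_2=\omega_3+\omega_2/3.$$
A nonnegative solution exists if $3b_1/2\le3b_0+3b_2$, that is, if $b_1\le2/3$. Finally, draw each $y_i(1)$ from the observed conditional distribution of the treated outcome given the untreated outcomes $\{y_j(0):j\ne i\}$.

(b) Let $A_i$ and $B_i$ be the standardized versions of $y_i(1)$ and $y_i(0)$, and let $r=\mathbb E[A_iB_i]$. Let $J$ be the $N\times N$ matrix with all entries $1/N$. The covariance matrix of $(A_i,B_i)_{i\le N}$ is
$$J\otimes\begin{pmatrix}1+(N-1)\rho_1&r+(N-1)\rho_{10}\\r+(N-1)\rho_{10}&1+(N-1)\rho_0\end{pmatrix}+(I-J)\otimes\begin{pmatrix}1-\rho_1&r-\rho_{10}\\r-\rho_{10}&1-\rho_0\end{pmatrix}.$$
It is positive semidefinite if and only if both $2\times2$ matrices are. This means that their diagonals are nonnegative and that $r$ lies in two intervals. The intervals have centers $-(N-1)\rho_{10}$ and $\rho_{10}$, and their radii are the two square roots in (1). They intersect exactly when (1) holds. For the converse, pick $r$ in the intersection and take normal potential outcomes.

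(c) Let $\delta_i=y_i(1)-y_i(0)\in\{-1,0,1\}$, with average $\bar\delta=\mathbb E[\hat\tau\mid\mathcal F]$. Since $\sum_iY_i=\sum_iy_i(0)+\sum_iD_i\delta_i$,
$$\mathbb V\Big[\sum_iY_i\,\Big|\,\mathcal F\Big]=\frac{t(N-t)}{N-1}\Big(\frac1N\sum_i\delta_i^2-\bar\delta^2\Big)\ge\frac{t(N-t)}{N-1}\big(|\bar\delta|-\bar\delta^2\big).$$
The law of total variance and Jensen's inequality give (2). $\square$

**Proof of Theorem 3.** Consider any sequence of rules with $K$ strata. Let $\gamma_N$ be the empirical distribution of $(Z_i,y_i(1),y_i(0))$, and let $V_N=(X-\mathbb E[X\mid\mathcal F])/\sqrt N$. Given $\mathcal F$, $X$ equals $\sum_iD_i\xi_i$ plus a constant. Moreover, $C_k=pn_k+o_{\mathbb P}(N)$, and strata of size $o(N)$ contribute variance $o(N)$. The map $\gamma\mapsto\Sigma_\gamma$ is continuous on a compact set. The central limit theorem within strata, applied along subsequences, therefore gives
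$$\mathbb E[e^{\mathrm iu'V_N}\mid\mathcal F]-e^{-u'\Sigma_{\gamma_N}u/2}\to_{\mathbb P}0\quad\text{for every }u.\tag{5}$$

(a) Suppose $\Delta_K(P_N)\to0$ along a subsequence. Then (3) also holds under some sequence of rules with $K$ strata. Since $V_N$ has bounded variance, $M_N=(\mathbb E[X\mid\mathcal F]-\mu_N)/\sqrt N$ is tight. Pass to a further subsequence along which $(M_N,\gamma_N)\Rightarrow(M,\gamma)$. Because $\mathbb E[X\mid\mathcal F]/N\to_{\mathbb P}\bar\pi$, the outcome marginals of $\gamma$ are $\pi_1$ and $\pi_0$ almost surely.

By (5), the mixture of the distributions $\mathcal N(M,\Sigma_\gamma)$ is $\mathcal N(0,\Omega)$. Comparing moment generating functions,
$$\mathbb E\exp\{\lambda u'M+\lambda^2u'(\Sigma_\gamma-\Omega)u/2\}=1\quad\text{for all }\lambda\text{ and }u.$$
Letting $\lambda\to\infty$, Fatou's lemma gives $u'(\Sigma_\gamma-\Omega)u\le0$ almost surely. Applying this to all rational $u$ yields (4).

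(b) Let $\gamma$ satisfy (4), fix $\epsilon>0$ and put $\Gamma=\Omega-\Sigma_\gamma+\epsilon I$. Choose an infinite nonrandom sequence of triples $(Z_i,y_i(1),y_i(0))$ whose empirical distributions converge to $\gamma$. The table generated by the first $N$ triples has mean $\tilde\mu_N=\mu_N+o(N)$. Choose integers $b=o(N)$ with $\sqrt N+\|\mu_N-\tilde\mu_N\|=o(b)$.

Units $i>b$ keep these outcomes. Let $\tilde X$ be their table, and let $M=\mathbb E[\tilde X\mid\mathbf C]$ and $V=(\tilde X-M)/\sqrt N$. The omitted units contribute variance $O(b)$, so $V\Rightarrow\mathcal N(0,\Sigma_\gamma)$ by (5). Also, $\mu_N-M=b\bar\pi+o_{\mathbb P}(b)$.

The first $b$ units recenter the table. Draw $\zeta\sim\mathcal N(0,\Gamma)$ independently and define
$$\theta^d=\frac{\mu_N^d-M^d+\sqrt N\zeta^d}{bN_d/N},\qquad d=0,1.$$
If both $\theta^d$ define distributions on $[L]$, draw $y_i(d,\mathbf c)$ from $\theta^d$ independently for $i\le b$. Otherwise use a fixed value. Since $\theta$ depends on $\mathbf D$ only through $\mathbf C$, this rule has $K$ strata.

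Let $b_d$ be the number of these units in arm $d$, so that $b_d=bN_d/N+O_{\mathbb P}(\sqrt b)$. Condition on $\mathbf D$. Outside an event of vanishing probability, $b_d=bN_d/N+o(\sqrt N)$ and $\mu_N-M=b\bar\pi+o(b)$. Let $f$ be the normal density of $\theta$, and consider an integer vector $x=\mu_N-M+\sqrt Nz$ with $z$ bounded. Integrating the multinomial probabilities against $f$ gives
$$\mathbb P[X-\tilde X=x\mid\mathbf D]\ge\mathbb E[f(\Theta^1,\Theta^0)]\prod_{d}\frac{b_d!}{(b_d+L-1)!}.$$
Here the $\Theta^d$ are independent Dirichlet vectors with parameters $x^d_\ell+1$, where $x^d_L=b_d-\sum_{\ell<L}x^d_\ell$.

We have $(bN_d/N)\Theta^d=x^d+o_{\mathbb P}(\sqrt N)$. The right side is therefore $N^{-(L-1)}(\phi_\Gamma(z)+o(1))$ uniformly for bounded $z$, where $\phi_\Gamma$ is the $\mathcal N(0,\Gamma)$ density. After adding the uniform vector, the conditional distribution of $(X-\mu_N)/\sqrt N$ is thus within $o_{\mathbb P}(1)$ of $\mathcal N(V,\Gamma)$ in total variation.

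The mixture density $\mathbb E\,\phi_\Gamma(\cdot-V)$ converges pointwise to the $\mathcal N(0,\Omega+\epsilon I)$ density, and hence in $L^1$ by Scheffé's lemma. Adding the uniform vector preserves total variation distances between distributions on the integer lattice. So
$$\limsup\Delta_K(P_N)\le\|\mathcal N(0,\Omega)-\mathcal N(0,\Omega+\epsilon I)\|_{\rm TV}.$$
Let $\epsilon\to0$.

(c) The monotone coupling of $\pi_1$ and $\pi_0$ has at most $2L-1$ atoms. Making each atom a stratum gives $\Sigma_\gamma=0$.

Conversely, if $\Sigma_\gamma=0$, then $(Y(1),Y(0))$ has at most $K$ atoms. View them as edges of a bipartite graph on $2L$ vertices, none of which is isolated. If $K\le2L-2$, the graph is disconnected, and any component gives nonempty proper sets with $\pi_1(A)=\pi_0(B)$. When no such sets exist, compactness bounds $\operatorname{tr}\Sigma_\gamma$ away from zero. $\square$

**Proof of Theorem 4.** Note that $L^K=N^{(L-1)\kappa+o(1)}$. Write $w=\min\{t,N-t\}$. For the lower bounds, I choose nonrandom interior tables $x(t)$ and let $P$ be the distribution of $x(T)$. Then
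$$\Delta_K(P)\ge1-\sup\mathbb P[X=x(T)],$$
where the supremum is over nonrandom rules with $K$ strata. Write $F_{\mathbf n}(t)$ for the quantity in Lemma 3 evaluated at the smaller arm of $x(t)$.

*Lower bound in (a).* Take any interior tables. Fix a coloring $\sigma$, and let $n(\ell)$ be the number of units of color $\ell$. Let $\mathrm{Bin}(z;r)$ denote the binomial probability of $z$ successes in $r$ trials with success probability $w/N$. For a vector $z$ with sum $w$,
$$\mathbb P[S(\sigma)=z\mid T=t]=\frac{\prod_\ell\mathrm{Bin}(z_\ell;n(\ell))}{\mathrm{Bin}(w;N)}.$$
If $z$ is within $R$ of the target, every $z_\ell$ is of order $N$. Each factor in the numerator is zero unless $n(\ell)\ge z_\ell$, and is then $O(N^{-1/2})$. The denominator is of order $N^{-1/2}$ by Stirling's formula. A union bound gives
$$F_{\mathbf n}(t)=O\big(L^KR^{L-1}N^{-(L-1)/2}\big),$$
which vanishes when $\kappa<1/2$. Lemma 3 gives $\bar\Delta_K\to1$.

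*Lower bound in (b).* Fix $\epsilon>0$, and choose $\bar q=o(1/\log N)$ with $\mathbb P[q_T>\bar q]\to0$. Let $\mathcal T$ be the set of $t$ with $q_t\le\bar q$ and $w\ge N^{\kappa+2\epsilon}$. Independently for each $t\in\mathcal T$, draw the smaller arm of $x(t)$ uniformly from its interior count vectors, whose number is of order $w^{L-1}$.

At most $L^K(2R+1)^{L-1}$ count vectors lie within $R$ of some $S(\sigma)$. So for large $N$ and each $\mathbf n$, the variables $F_{\mathbf n}(t)\in[0,1]$ are independent with means at most $N^{-\epsilon}$. Put $\lambda=\epsilon\log N$. Since $e^{\lambda u}\le1+e^\lambda u$ on $[0,1]$,
$$\mathbb E\exp\Big\{\frac\lambda{\bar q}\sum_{t\in\mathcal T}q_tF_{\mathbf n}(t)\Big\}\le e^{1/\bar q}.$$
By Markov's inequality, the sum exceeds $\epsilon$ with probability at most $\exp\{(1-\epsilon^2\log N)/\bar q\}$.

There are at most $(N+1)^K=e^{O(\log^2N)}$ vectors $\mathbf n$, and $1/\bar q$ grows faster than $\log N$. Hence some choice of tables makes the sum at most $\epsilon$ for every $\mathbf n$ at once. Complete this choice to interior tables for all $t$. By Lemma 3,
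$$\mathbb P[X=x(T)]\le\mathbb P[T\notin\mathcal T]+\epsilon+o(1).$$
Thus $\liminf\bar\Delta_K\ge\mathbb P[U>\kappa+2\epsilon]-\epsilon$. Let $\epsilon\to0$.

*Construction for the upper bounds.* Draw targets from an arbitrary $P$ supported on interior tables. Set aside a reserve of $B$ units, and divide the other units into $o(\log N)$ *coarse* strata as specified below. Let $m$ be the largest multiple of $L$ not exceeding the number of strata left. Then $m=K-o(\log N)$ and $s^*=N^{\kappa+o(1)}$.

Draw a probability vector uniformly from the simplex on $m$ points, and use it to allocate the reserve units independently to $m$ *fine* strata. Given $\mathbf D$, suppose an arm has $s$ units in the reserve. By the Dirichlet integral, its fine counts are uniform on the nonnegative integer vectors with sum $s$.

For each $t$ and $d$, the coarse strata will be colored so that color $\ell$ covers about
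$$\lambda_\ell=Nx^d_\ell(t)/N_d-B/L$$
units. These numbers sum to $N-B$. Let $v$ be the target $x^d(t)$ minus the counts that the coarse strata produce. It has sum $s$ and does not depend on the fine labels, so Lemma 2 can be applied given $\mathbf D$ and the targets. That lemma allows arbitrary sequences, so the bounds below are uniform over interior targets and over the stated values of $t$.

*Upper bound in (a).* Take $B=\lceil\sqrt N\log N\rceil$, so that every $\lambda_\ell$ is positive for large $N$. Line up the other units. For each possible $t$ and each $d$, cut the line at the rounded partial sums of the $\lambda_\ell$. Together these cuts create $o(\log N)$ coarse strata. For each $(t,d)$, they can be colored so that color $\ell$ covers $\lambda_\ell+O(1)$ units.

Then $s=(1+o_{\mathbb P}(1))BN_d/N$ and
$$v_\ell-s/L=O_{\mathbb P}(\sqrt N)=o_{\mathbb P}(s/\sqrt m).$$
If $\kappa>1/2$, then $s\le s^*$ for large $N$. By Lemma 2(i), the fine strata can be colored to produce $v$ exactly, with probability tending to one. Hence $\bar\Delta_K\to0$.

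*Upper bound in (b).* Take $B=\lfloor\eta N\rfloor$. Form the coarse strata one at a time: when $r$ units remain, put $\lfloor r/L\rfloor$ of them in a new stratum. Stop when at most $N/\log N$ remain, and let these form the last stratum. This uses $O(\log\log N)$ strata.

Fix $\epsilon>0$ and $t$ with $N^\epsilon\le w\le N^{\kappa-\epsilon}$. For large $N$, all $\lambda_\ell$ are nonnegative. Give each coarse stratum in turn the color with the largest unfilled part of $\lambda_\ell$. That part is at least $r/L$, so no color overflows before the last stratum. Color $\ell$ therefore covers $\lambda_\ell+O(N/\log N)$ units. It follows that $s=(\eta+o_{\mathbb P}(1))N_d$ and
$$v_\ell-s/L=O_{\mathbb P}\big(N_d/\log N+\sqrt{N_d}\big)=o_{\mathbb P}(s/\sqrt m).$$
When $s\le s^*$, Lemma 2(i) gives an exact match with probability tending to one. This covers the smaller arm.

In the larger arm we may have $s>s^*$. Lemma 2(ii) then gives a coloring whose counts are each wrong by at most $5mN/s^*$. From every color in surplus, select as many units as the surplus, using an independent random ordering of all $N$ units drawn in advance. Reassign their potential outcomes in this arm so as to fill the deficits. The selection depends on $\mathbf D$ only through $\mathbf C$, so the rule still has $K$ strata.

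The counts are now exact unless a selected unit belongs to the smaller arm. A color in surplus has at least $\eta N/3$ units, of which at most $w$ are in the smaller arm. The probability of failure is therefore $O(mw/s^*)=o(1)$. Hence
$$\limsup\bar\Delta_K\le\mathbb P[U\le\epsilon]+\mathbb P[U\ge\kappa-\epsilon].$$
Let $\epsilon\to0$. $\square$

**Proof of Corollary 1.** Under SR, $\max_tq_t=O(N^{-1/2})$ and $U=1$. Under 2SR-FM, $q_t=(1+o(1))/(2w\log N)$ uniformly for $0<t<N$, where $w=\min\{t,N-t\}$. So $\mathbb P[W\le N^u]\to u$ for $u\in(0,1)$, and $q_T\log N\to_{\mathbb P}0$. Apply Theorem 4(b). $\square$

**Proof of Theorem 5.** (a) Let $E$ be the event that $T\ge1$ and an even number of treated units have outcome 1. It suffices to show that $\mathbb P[E]\ge\underline p^{3K}$ under every nonrandom rule with $K$ strata.

Call a stratum large if $n_k\ge3$. At least one is large. Let $E_0$ be the event that $C_k$ is even and strictly between $0$ and $n_k$ in each large stratum, and zero in all others. On $E_0$ we have $T\ge2$.

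Condition on a value of $\mathbf C$ in $E_0$. If the indicator of $y_i(1)=1$ is constant within each large stratum, then $E$ occurs. Otherwise it differs between two units $i,j$ in some large stratum $k$. Swapping $D_i$ and $D_j$ preserves the conditional distribution and changes the parity whenever $D_i\ne D_j$. The conditional probability of $E$ is then at least
$$\beta_k=\mathbb P[D_i=1,D_j=0\mid\mathbf C]=\frac{C_k(n_k-C_k)}{n_k(n_k-1)}.$$
In either case it is at least the product of the $\beta_k$ over the large strata.

The $C_k$ are independent under SR. In the expectation of this product on $E_0$, a stratum with $n_k\le2$ contributes the factor $(1-p)^{n_k}\ge\underline p^3$. A large stratum contributes
$$\mathbb E[\beta_k\mathbb 1(C_k\text{ even})]=p(1-p)\,\mathbb P[\mathrm{Binomial}(n_k-2,p)\text{ is odd}]\ge\underline p^3.$$
Multiplying proves the claim.

(b) By Theorem 1, assume $K<N/2$. Let $r_0=\lceil K/2\rceil$ and
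$$r_{j+1}=\min\{N,\ r_j+\lfloor\underline pr_j/(2L)\rfloor\}.$$
For $\bar c$ large, the sequence grows by a factor of at least $1+\underline p/(4L)$ until it reaches $N$, which takes at most $\lfloor K/2\rfloor$ steps. Make each of the first $r_0$ units its own stratum, and make each interval $(r_j,r_{j+1}]$ a stratum.

With probability at least $1-Ke^{-\underline p^2K/4}$, each arm has at least $\underline pr_j/2$ units among the first $r_j$, for every $j$ with $r_j<N$. On this event, fix an arm and color the intervals from last to first. When $(r_j,r_{j+1}]$ is reached, the unfilled target counts sum to the number of units of the arm among the first $r_{j+1}$. This is at least $L(r_{j+1}-r_j)$, so some color has room for the whole interval. The single units then fill what remains exactly. Thus $\Delta_K(P)\le Ke^{-\underline p^2K/4}$, which gives the claim for $\bar c$ large. $\square$

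**Proof of Corollary 2.** Theorem 1 gives $K^*<N/2$. If $K^*\ge\bar c\log N$, then Lemma 1(b) and Theorem 5(b) give $0.9\le Ge^{-\underline cK^*}$. This proves the upper bound.

Corollary 1 and Lemma 1(a) show that $K^*$ is at least a constant times $\log N$, even with one group. Next, consider the test that rejects when the event $E$ occurs in no group. It has power one against the distributions in Theorem 5(a). For $K<N/2$, its size is at most $\exp\{-G\underline p^{3K}\}$, which is below $0.05$ when $G\underline p^{3K}\ge3$. The larger of these two lower bounds has the stated order. $\square$

## Appendix C. Proofs of Technical Lemmas

**Proof of Lemma 2.** (i) Let the $a_j$ instead be independent geometric variables on $\{0,1,\dots\}$, with mean $\nu=s/m\ge1$ and variance $\varsigma^2=\nu(1+\nu)$. Given that their sum is $s$, they have the required uniform distribution. Their point probabilities are at most $1/\nu$, and their standardized third absolute moments are bounded. Their characteristic function satisfies
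$$|\psi(u)|^2=\frac1{1+4\varsigma^2\sin^2(u/2)}.$$
Hence, for $k\ge\max\{2,\delta m\}$ and $|u|\le\pi\varsigma\sqrt m$,
$$\big|\psi\big(u/(\varsigma\sqrt m)\big)\big|^k\le\Big(1+\frac{4u^2}{\pi^2m}\Big)^{-k/2}\le\frac1{1+2\delta u^2/\pi^2}.\tag{6}$$

Let $r=m/L$, and consider only *balanced* colorings, which use each color $r$ times. Fourier inversion, with dominated convergence justified by (6), gives
$$p_0=\mathbb P\Big[\sum_ja_j=s\Big]\sim(2\pi m\varsigma^2)^{-1/2},\qquad p_1=\mathbb P[S(\sigma)=v]\sim(2\pi r\varsigma^2)^{-L/2}.$$
The second estimate uses $v_\ell-r\nu=o(\varsigma\sqrt m)$.

Let $\Xi$ count the balanced colorings with $S(\sigma)=v$, and let $p_2(\sigma,\sigma')=\mathbb P[S(\sigma)=S(\sigma')=v]$. Given that the sum is $s$, the ratio $\mathbb E[\Xi^2]/\mathbb E[\Xi]^2$ is the average of
$$\Lambda(\sigma,\sigma')=p_0\,p_2(\sigma,\sigma')/p_1^2$$
over balanced pairs. By the Cauchy–Schwarz inequality, it suffices to show that this average is at most $1+o(1)$. Let $m_{\ell h}$ be the number of indices with color $\ell$ under $\sigma$ and color $h$ under $\sigma'$.

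*Typical pairs.* Suppose $|m_{\ell h}-m/L^2|\le m^{2/3}$ for all $\ell,h$. Fourier inversion for $S(\sigma)$ and the first $L-1$ entries of $S(\sigma')$ gives
$$p_2\le(2\pi)^{-(2L-1)}\int\prod_{\ell,h}|\psi(\alpha_\ell+\beta_h)|^{m_{\ell h}}\,d\alpha\,d\beta,\qquad\beta_L=0,$$
where the integral is over a torus of dimension $2L-1$. Use as coordinates the $2L-1$ sums $\alpha_\ell+\beta_h$ with $\ell=L$ or $h=L$. This change of variables is unimodular.

After rescaling by $\varsigma\sqrt m$, each factor converges to $e^{-u^2/(2L^2)}$, where $u$ is its rescaled argument. Applying (6) to the $2L-1$ coordinate factors gives an integrable bound. So $p_2$ is at most $1+o(1)$ times a normal density at zero: that of the row sums and first $L-1$ column sums of an $L\times L$ array of independent $\mathcal N(0,m\varsigma^2/L^2)$ variables.

In this array, row sums and column sums are independent given the total. The density therefore equals $(2\pi r\varsigma^2)^{-L}(2\pi m\varsigma^2)^{1/2}$. Hence $\Lambda\le1+o(1)$ uniformly over typical pairs.

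*Other pairs.* Form the bipartite graph on $2L$ vertices that joins $\ell$ to $h$ when $m_{\ell h}>0$. Suppose it has $k$ components. Choose a spanning forest, and one index $j$ for each of its $2L-k$ edges. Given all the other $a_j$, the equations $S(\sigma)=S(\sigma')=v$ determine the chosen ones, by removing leaves in turn. Thus $p_2\le\nu^{-(2L-k)}$. Since $p_0/p_1^2$ is of order $(\nu\sqrt m)^{2L-1}$,
$$\Lambda=O(m^L\nu^{k-1}).$$
By Hoeffding's inequality, the fraction of pairs that are not typical is at most $2L^2e^{-2m^{1/3}}$. Those with $k=1$ therefore contribute $o(1)$ to the average.

Now let $k\ge2$. By balance, each component contains equally many colors of $\sigma$ and of $\sigma'$. Call these numbers $L_1,\dots,L_k$, so that $\sum_jL_j=L$. The components can be chosen in a bounded number of ways. Given them and $\sigma$, there are at most $\prod_jL_j^{rL_j}$ choices of $\sigma'$. Convexity of $x\log x$ on $[1,L]$ gives
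$$L_j\log L_j\le\frac{L_j-1}{L-1}\,L\log L,$$
so this product is at most $L^{m(L-k)/(L-1)}$. There are at least $L^m/(m+1)^{L-1}$ balanced colorings. These pairs therefore contribute
$$O\Big(m^{2L-1}\big(\nu L^{-m/(L-1)}\big)^{k-1}\Big)=o(1),$$
because $s\le s^*$ implies $\nu L^{-m/(L-1)}\le m^{-2L-1}$. This proves (i).

(ii) Let $u_1,\dots,u_{m-1}$ be independent and uniform on $[0,1)$. Cut $[0,s]$ at the points $\lfloor(s+1)u_j\rfloor$, and let $a$ be the vector of the $m$ resulting lengths. Its distribution is within $O(m^2/s)$ of uniform in total variation. Indeed, the two distributions agree given distinct cut points, and ties have probability $O(m^2/s)$ under both.

Define $a^*$ from the same $u_j$ with $s^*$ in place of $s$. Then $|a_j/s-a_j^*/s^*|\le4/s^*$. Choose an integer vector $v^*$ with sum $s^*$ and $\|v^*-vs^*/s\|_\infty\le1$. By (i), with probability tending to one, some coloring gives the sums $v^*$ for $a^*$. For $a$, the same coloring has $\|S(\sigma)-v\|_\infty\le(4m+1)s/s^*$. $\square$

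**Proof of Lemma 3.** Arm $d$ has at most $N/2$ units. So with probability at least $1-KN^{-1/8}$, every stratum with $n_k>\log N$ has $a_k\le3n_k/4$. Condition on $\mathcal F$ within this event.

Let $\sigma(k)$ be a most frequent value of $y_i(d)$ in stratum $k$. For $\ell\ne\sigma(k)$, let $H_{k\ell}$ count the units of arm $d$ in stratum $k$ with outcome $\ell$. It is hypergeometric with some success fraction $f\le1/2$. When $n_k>\log N$,
$$\mathbb V[H_{k\ell}\mid\mathcal F]=a_kf(1-f)\frac{n_k-a_k}{n_k-1}\ge\frac18\,\mathbb E[H_{k\ell}\mid\mathcal F].$$

Suppose one of these variances exceeds $\log N$. The strata are conditionally independent, so $\mathbb P[X^d_\ell=x_\ell\mid\mathcal F]\le(\log N)^{-1/2}$.

Otherwise every $H_{k\ell}$ has conditional mean at most $8\log N$, including those in strata with $n_k\le\log N$. By Markov's inequality, their sum exceeds $R$ with probability at most $8KL\log N/R=o(1)$. When the sum is at most $R$, we have $\|X^d-S(\sigma)\|_\infty\le R$. In that case $X^d=x$ implies the event that defines $F_{\mathbf n}(t,x)$. Adding these probabilities proves the lemma. $\square$
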